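# Modality Focusing Forces a Venn Diagram: A Dimension-Free Structure Theorem for Crossmodal Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2023) explain crossmodal knowledge distillation (KD) with a data model, the modality Venn diagram (MVD), and a claim about students, the modality focusing hypothesis (MFH). They assume the model and argue the claim from it. We prove a converse for every joint distribution of two modalities, at the population level and with unrestricted teachers and students.

Suppose that the student of every bounded teacher can be reproduced from the teacher's modality with mean squared error at most $\delta$. Then there is a single variable, possibly continuous, that the two modalities compute identically with probability $1-O(\delta)$. It accounts for every student up to mean squared error $O(\delta)$. This order is optimal, and the constants, although large, are absolute. The variable is unique up to relabeling outside an event of probability $O(\delta)$.

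On finite alphabets of total size $N$, a polynomial-time algorithm finds such a variable from $n$ unlabeled pairs with error $O(\delta+N/n)$. The term $N/n$ is optimal in the worst case.

## 1 Introduction

Knowledge distillation trains a student to match a teacher's predictions (Hinton et al., 2015). In crossmodal KD the two networks read different modalities (Gupta et al., 2016), so part of what the teacher knows may be impossible to pass on.

Xue et al. (2023) proposed an account of which part passes. Their MVD posits a variable $z^0$ present in both modalities, together with a specific variable for each. Their MFH says that the student picks up the teacher's modality-general features, so that the share $\gamma$ of these features governs the outcome. They leave two tasks open: a deeper theory, and a way to separate general from specific features when the generating mechanism is unknown.

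Both tasks depend on a prior question. Paired data do not come with a variable $z^0$, and a general distribution has nothing that plays its role. When does this variable exist, and can distillation itself reveal it?

We answer this for pure distillation at the population level, with no restriction on teachers or students. Let $\delta$ be the worst mean squared error, over bounded teachers, of reproducing the student from the teacher's modality. We prove the following.

- **Equivalence.** For every joint distribution, the error of the best Venn diagram lies between $\delta/5$ and $C\delta$, where $C$ is absolute (Theorem 1). No density, smoothness, dimension or cardinality assumption is needed.
- **Uniqueness.** The resulting variable contains every approximately shared variable, up to a linear error (Theorem 2). It gives each teacher a share $\gamma$ that, together with the teacher's variance, determines the squared distillation loss up to $O(\delta)$ (Corollary 2).
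- **Several modalities.** Pairwise focusing produces a shared variable for every subset of modalities, with losses polynomial in the subset size and in the length of the distillation route (Theorem 3).
- **Separation from data.** On finite alphabets, a diagram within a constant factor of the best can be learned in polynomial time, with a sampling error that is optimal in the worst case (Theorem 4).

## 2 Related Work

### 2.1 Theory of KD

Phuong & Lampert (2019) analyze linear unimodal distillation, and Xue et al. (2023) adapt their argument to bound the crossmodal training loss. Later work gives a mutual information criterion in a Gaussian model (Xie et al., 2025), alignment-based risk bounds (Tran et al., 2026), and an identity for the gain from distillation (arXiv:2612.33771). These results concern when a teacher helps. They do not construct a shared variable.

### 2.2 Shared and Specific Variables

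The largest variable computed exactly by two sources is the common part of Gács & Körner (1973). Any positive fraction of randomly mismatched pairs makes it trivial. Identifiability results recover a shared block under an assumed latent model (von Kügelgen et al., 2021; Daunhawer et al., 2023; Vo et al., 2026). Wentworth & Lorell (2025) study latents that are shared up to small conditional mutual information. We assume no latent variable, and our hypothesis can hold when the conditional mutual information given the shared variable is arbitrarily large.

### 2.3 Almost Idempotent Operators

The case $\delta=0$ is the classical description of contractive projections (Douglas, 1965; Andô, 1966).

The closest earlier result is by Kun (2016). He characterizes sequences of finite regular graphs of fixed degree that are nearly disjoint unions of expanders, using the Markov operator on bounded functions. His estimates depend on the degree, and he extracts clusters one at a time. We need a linear error for arbitrary kernels, and our clusters may all have measure zero.

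Higher-order Cheeger inequalities concern finitely many clusters and lose factors in their number (Lee et al., 2014; Oveis Gharan & Trevisan, 2014; Li, 2026). Kitaev (2024) and Ranard et al. (2026) round almost idempotent maps on finite-dimensional algebras. Classically, their hypotheses must hold at every input, whereas ours holds on average.

Our proof borrows four tools:

- smoothing and thresholding, as in Kun (2016);
- cut improvement, as in Andersen & Lang (2008);
- trimming, as in Saranurak & Wang (2019);
- the alternation of refinement with error reduction, as in Kitaev (2024).

The new step is a saturation argument that lets infinitely many refinements coexist without changing the earlier ones. Theorem 2 is related to a result of Komisarski (2008) on nearby $\sigma$-fields.

## 3 On the Existence of Modality-General Features

Let $(X^a,X^b)$ have law $P$. All spaces are standard Borel and all maps are measurable. We write $\|\cdot\|$ for the $L^2$ norm and $C$ for absolute constants that may change between occurrences.

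A *teacher* is a map $t:\mathcal X^a\to[-1,1]$, read as the difference of two class probabilities. Corollary 2 covers more classes. The unrestricted student that minimizes the population KL loss, or the squared loss, is
$$Tt(x^b)=\mathbb E[t(X^a)\mid X^b=x^b].$$
Distilling back is the adjoint $T^*$, and $M=T^*T$ is a round trip.

A feature is modality-general when either modality can compute it. We therefore read MFH as saying that *whatever a student learns is modality-general*. We measure its failure by the **focusing defect**
$$\delta(P)=\sup_{|t|\le1}\ \inf_{t'}\ \mathbb E\big(Tt(X^b)-t'(X^a)\big)^2=\sup_{|t|\le1}\langle t,(M-M^2)t\rangle. \tag{1}$$
The infimum is attained at $t'=Mt$. This definition involves only teachers and students. Two examples show why it is hard to pass from it to a latent variable.

**Errors can accumulate.** Let $X^a$ be uniform on $\{\pm1\}^d$, and obtain $X^b$ by flipping each coordinate independently with a small probability $p$. Every coordinate is nearly shared. The full vector is shared only with probability $(1-p)^d$, which tends to zero. Collecting nearly shared features therefore need not give a nearly shared variable. Here MFH also fails: for $d\ge1/p$, some parity has eigenvalue near $1/2$ under $M$, so $\delta$ is near $1/4$.

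**Focusing permits strong joint dependence.** Let $X^a=(z^0,u)$ and $X^b=(z^0,v)$. Here $u,v\in\mathbb R^d$ are jointly Gaussian standard vectors with cross-covariance $rI$, independent of $z^0$, and $r\ne0$ is small. With probability $p>0$, replace $X^b$ by an independent draw. The nonconstant eigenvalues of $M$ are $(1-p)^2r^{2j}$ for $j\ge0$, so $\delta\le\max(2p,r^2)$ for every $d$. Yet the exact common part is trivial. Moreover, as $d$ grows, $I(u;v)$ diverges and the total variation distance of $(u,v)$ from independence tends to one.

The second example shows that small $\delta$ gives no control of the specific parts in entropy or total variation. *Is it nevertheless enough to produce one shared variable for all teachers?*

## 4 Proposed Approach

### 4.1 The Error of a Venn Diagram

Call a law an *exact Venn law* if
$$X^a=g^a(z^{sa},z^0),\qquad X^b=g^b(z^{sb},z^0),$$
where $z^{sa},z^{sb},z^0$ are independent and $z^0$ is a function of either modality. This is the MVD generation rule with two properties made explicit. Both hold in the Gaussian experiments of Xue et al., and if either is dropped, every law qualifies. Their linear decision rule concerns labels and plays no part here.

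A *diagram* is a pair of encoders $\phi:\mathcal X^a\to\mathcal Z$ and $\psi:\mathcal X^b\to\mathcal Z$. It splits a teacher into a general part $\Pi t=\mathbb E[t\mid\phi]$ and a specific part $t-\Pi t$. Its **Venn error** is
$$\nu(\phi,\psi)=\lambda+\eta,\qquad \lambda=\Pr[\phi(X^a)\ne\psi(X^b)],\qquad \eta=\sup_{|t|\le1}\|T(t-\Pi t)\|^2. \tag{2}$$
The term $\lambda$ demands exact agreement of the entire code. The term $\eta$ measures how much a student can learn from a specific part. Let $\nu^*(P)$ be the infimum of $\nu$ over all diagrams.

### 4.2 Focusing Forces a Diagram

**Theorem 1 (MFH is equivalent to MVD).** *There is an absolute constant $C$ such that every law $P$ satisfies*
$$\tfrac15\,\delta(P)\ \le\ \nu^*(P)\ \le\ C\,\delta(P).$$
*The upper bound is achieved by a diagram with $\mathcal Z=\{0,1\}^{\mathbb N}$.*

The upper bound exchanges two quantifiers. Definition (1) allows a different shared feature, failing on different inputs, for each teacher. The theorem gives one variable for all teachers, and the probability that the modalities disagree on *any* of its infinitely many bits is $O(\delta)$.

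**Theorem 2 (Maximality and uniqueness).** *Let $(\phi,\psi)$ have Venn error $\nu$. Let $(\phi',\psi')$ be any encoders that disagree with probability $\lambda'$. Then some map $\kappa$ satisfies*
$$\Pr[\phi'(X^a)\ne\kappa(\phi(X^a))]\le8(\nu+\lambda').$$
*In particular, two diagrams with error $O(\delta)$ determine each other outside an event of probability $O(\delta)$.*

**Corollary 1 (A nearby generative model).** *For every $P$ there is an exact Venn law $P_0$ on the same spaces such that, for all $|t|,|s|\le1$,*
$$\big|\mathbb E_P[t(X^a)s(X^b)]-\mathbb E_{P_0}[t(X^a)s(X^b)]\big|\le C\sqrt{\delta(P)}.$$

Theorem 1 is proved in Appendix A. The remaining proofs are in Appendix B.

### 4.3 Implications

The diagram gives $\gamma$ a meaning for arbitrary data. For a nonconstant teacher $t$ with values in the $K$-class probability simplex, set
$$\operatorname{Var}(t)=\mathbb E|t-\mathbb Et|^2,\qquad \gamma(t)=\frac{\operatorname{Var}(\Pi t)}{\operatorname{Var}(t)}.$$

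**Corollary 2 (The role of $\gamma$).** *For a diagram with error $\nu$, every $K$, and every such teacher,*
$$\mathbb E|Tt(X^b)-\Pi t(X^a)|^2\le4\nu,$$
$$\Big|\,\mathbb E|t(X^a)-Tt(X^b)|^2-(1-\gamma(t))\operatorname{Var}(t)\Big|\le20\nu.$$
*Equivalently to the second bound, $|\operatorname{Var}(Tt)-\gamma(t)\operatorname{Var}(t)|\le20\nu$.*

Suppose that $t$ is the Bayes teacher and that the label is independent of $X^b$ given $X^a$. Then $\operatorname{Var}(Tt)$ is the student's improvement in Brier score over the best constant prediction. With the diagram of Theorem 1, the student keeps a fraction $\gamma(t)$ of the teacher's improvement, up to an additive $O(\delta)$.

Correlated specific features can make $\delta$ large. Repeated round trips, as in the alternating scheme of Breiman & Friedman (1985), suppress them. Put
$$\delta_L=\sup_{|t|\le1}\langle t,(M^L-M^{2L})t\rangle.$$
This is small whenever $L$ and $2L$ round trips give nearly the same result for every teacher.

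**Corollary 3 (Round trips compute the general teacher).** *For every $P$ and $L\ge1$, some diagram has $\lambda\le C\delta_L$ and $\|M^Lt-\Pi t\|^2\le C\delta_L$ for all $|t|\le1$. The constant does not depend on $L$.*

Now take finitely many modalities $X^1,X^2,\dots$, and write $E_i=\mathbb E[\,\cdot\mid X^i]$. Distillation along a route $i_1,\dots,i_L$ applies $E_{i_L}\cdots E_{i_1}$.

**Theorem 3 (Several modalities).** *Suppose that every ordered pair of modalities has focusing defect at most $\delta$. For every nonempty set $\mathcal S$ of modalities there are a variable $z^{\mathcal S}$ and encoders $\phi_i$ with*
$$\Pr[\phi_i(X^i)=z^{\mathcal S}\text{ for all }i\in\mathcal S]\ge1-C|\mathcal S|^4\delta.$$
*Every route of length $L$ that visits exactly the modalities in $\mathcal S$ satisfies*
$$\big\|E_{i_L}\cdots E_{i_1}f-\mathbb E[f\mid z^{\mathcal S}]\big\|^2\le CL^5\delta\qquad\text{for all }|f|\le1.$$

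Up to this error, a route retains the intersection of the modalities it visits, whatever their order. The theorem does not assert that the different regions of the diagram are jointly independent.

## 5 Learning the Diagram from Unlabeled Pairs

On finite alphabets, the construction can be carried out with semidefinite programs and minimum cuts.

**Theorem 4 (Optimal separation on finite alphabets).** *Let $N=|\mathcal X^a|+|\mathcal X^b|<\infty$.*

*(a) An algorithm running in time polynomial in $N$ and $n$ takes $n$ independent pairs from any $P$ and returns a diagram. With probability at least $0.99$, its error under $P$ satisfies*
$$\nu(\hat\phi,\hat\psi)\le C\Big(\nu^*(P)+\frac Nn\Big).$$

*(b) Suppose that both alphabets have size $k\ge9$. For every estimator, there is an exact Venn law under which $\mathbb E\,\nu(\hat\phi,\hat\psi)\ge\frac1{18}\min(1,k/n)$.*

The algorithm needs no labels and is not told the number of shared states. Its sample requirement grows with the sum of the alphabet sizes, although the size of the joint table is their product.

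## 6 Conclusion and Future Work

For unrestricted population distillation, the focusing defect and the best Venn error agree up to absolute constants. A Venn diagram can thus be deduced from the behavior of students. It is essentially unique and, on finite alphabets, efficiently learnable. The theorems also apply to frozen representations, or to decisive features alone, by taking those as $X^a$ and $X^b$.

Three questions remain: (i) reducing our very large constant $C$ to a practical size, (ii) finding conditions under which a restricted architecture can express the encoders, and (iii) determining the right exponents in Theorem 3.

## A Proof of Theorem 1

We work in a slightly more general setting. Let $(x,x')$ be an exchangeable pair in a space $\Omega$, with marginal $\mu$. Put $Mf(x)=\mathbb E[f(x')\mid x]$ and assume $M\succeq0$. Let $\delta$ be any upper bound on $\langle f,(M-M^2)f\rangle$ over $|f|\le1$. Sets are identified up to null sets. Write
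$$\mathcal E(f)=\langle f,(I-M)f\rangle=\tfrac12\mathbb E(f(x)-f(x'))^2,\qquad \partial S=\Pr[x\in S,\ x'\notin S].$$
Since $0\preceq M\preceq I$,
$$\mathcal E(Mf)\le\langle f,(M-M^2)f\rangle. \tag{3}$$
By Cauchy–Schwarz,
$$\int_0^\infty\partial\{f^2>s\}\,ds=\tfrac12\mathbb E|f(x)^2-f(x')^2|\le\sqrt{2\mathcal E(f)}\,\|f\|. \tag{4}$$

Lemmas 1–3 discard a set of measure $O(\delta)$. Lemma 4 repairs approximate labelings of the remainder, and Lemma 5 shows that suitably repaired bits do not accumulate errors.

**Lemma 1.** *There is a bounded $w\ge0$ with $\int w\,d\mu\le\pi\delta$ and $\langle f,(M-M^2)f\rangle\le\int wf^2d\mu$ for all $f\in L^2$.*

*Proof.* We use the little Grothendieck inequality (see Nesterov, 1998) in its dual semidefinite form. For a real matrix $A\succeq0$, some diagonal $D\succeq A$ satisfies $\operatorname{tr}D\le\frac\pi2\max_{\sigma_i=\pm1}\sigma^\top A\sigma$.

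Take increasing finite partitions $\mathcal P_j$ that generate the $\sigma$-field. Apply the inequality to the form $M-M^2$ on the indicators of the cells of $\mathcal P_j$. This gives a $\mathcal P_j$-measurable $w_j\ge0$ with $\int w_j\le\pi\delta/2$ that works for $\mathcal P_j$-measurable $f$.

Split such an $f$ along $\{w_j\le1\}$, and use $0\preceq M-M^2\preceq I$ on the other piece. This shows that $2\min(w_j,1)$ also works. A weak-$*$ limit point of these bounded functions works for every $\mathcal P_j$, and hence for all of $L^2$ by density. ∎

**Lemma 2.** *Let $S\subset\Omega$ and $\tau>0$.*

*(a) There is a set $S'$ with $\partial S'+\tau\mu(S\triangle S')\le\partial S$ such that, for all $f\in L^2$,*
$$\mathbb E\big[f(x)^2;\ 1_{S'}(x)\ne1_{S'}(x')\big]\le\sqrt{2\mathcal E(f)}\,\|f\|+\tau\|f\|^2.$$

*(b) We may require $S'\supset S$ if the expectation is restricted to $x\notin S'$.*

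*Proof.* Measurable sets form a complete metric space under $\mu(A\triangle B)$, and $\partial$ is continuous and nonnegative. Ekeland's principle (Ekeland, 1974) gives a set $S'$ satisfying the first inequality and
$$\partial S'\le\partial S''+\tau\mu(S'\triangle S'')\quad\text{for all }S''.$$
Let $A$ be any set, and let $Z$ be $S'$ or its complement. Moving $A\cap Z$ to the other side shows that
$$\Pr[x\in A\cap Z,\ x'\notin Z]\le\Pr[x\in A\cap Z,\ x'\in Z\setminus A]+\tau\mu(A\cap Z).$$
Summed over the two choices of $Z$, the right side is at most $\partial A+\tau\mu(A)$. Take $A=\{f^2>s\}$, integrate over $s$, and use (4). This proves (a).

For (b), work in the closed subspace of sets containing $S$, and use only $Z=\Omega\setminus S'$. ∎

Fix $\tau=10^{-11}$. Apply Lemma 2(b) to $J=\{w>\tau^2\}$, and let $U$ be the complement of the resulting set. Then $w\le\tau^2$ on $U$, and $\mu(U^c)\le(1+1/\tau)\mu(J)\le C\delta$. Define
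$$Q(f)=\mathcal E(f)+\int wf^2d\mu.$$
Note that $Q(1_U)\le\mu(U^c)+\pi\delta\le C\delta$.

Let $L^2(U)$ consist of the functions that vanish outside $U$. A *probe* is a function $f=1_UMg$ with $g\in L^2(U)$ and $\|g\|\le1$. For a bounded function $b(x,x')$, put
$$\|bf\|^2=\mathbb E[b(x,x')^2f(x)^2],\qquad [b]=\sup_{f\text{ a probe}}\|bf\|.$$
For $D\subset U$, regarding $1_D$ as a function of $x$, we have
$$[1_D]=\|1_DM1_U\|_{\rm op}=\|1_UM1_D\|_{\rm op}. \tag{5}$$
We also use that $\mathbb E[f(x)^2;\ x'\notin U]\le\mathcal E(f)$ for $f\in L^2(U)$.

**Lemma 3.** *Every probe has $\|f\|\le1$ and $Q(f)\le5\tau$.*

*Proof.* Let $f=1_Uu$ with $u=Mg$. Then $\|u\|\le1$, and (3) with Lemma 1 gives $\mathcal E(u)\le\tau^2$. By Lemma 2(b),
$$\mathcal E(f)\le\mathcal E(u)+\mathbb E[u(x)^2;\ x\in U,\ x'\notin U]\le\tau^2+\sqrt2\,\tau+\tau.$$
Finally, $\int wf^2\le\tau^2$. ∎

A *labeling* is a finite family of disjoint subsets $A_i$ of $U$, which need not cover $U$. Its *failure indicator* $\chi(x,x')$ is zero when $x$ and $x'$ lie in the same $A_i$, and one otherwise. Call the labeling *good* if
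$$\|\chi f\|^2\le10^7\,Q(f)\qquad\text{for all }f\in L^2(U).$$
Taking $f=1_U$, we see that a good labeling satisfies
$$\mathbb E\chi\le\mu(U^c)+10^7Q(1_U)\le C\delta. \tag{6}$$
A *core* is a set $A\subset U$ with $M1_A\ge0.9$ on $A$.

**Lemma 4 (Repair).** *If a labeling $(A_i)$ has $[\chi]^2\le1/40$, there is a good labeling by cores $A_i''\subset\{M1_{A_i}>0.7\}$.*

*Proof.* Let $F=(1_{A_i})_i$ and $G=MF$. The coordinates of each are nonnegative and sum to at most one. Put $G_{\max}=\max_iG_i$ and $\Gamma(x,x')=|G(x)-G(x')|$, using the Euclidean norm. For $f\in L^2(U)$, write $q=\sqrt{Q(f)}$.

*Step 1: $G$ varies slowly.* Let $H=M(fF)$. By (3), Lemma 1 and disjointness,
$$\mathbb E|H(x)-H(x')|^2\le2\sum_i\int_{A_i}wf^2\le2q^2.$$
Also $(H-fG)(x)=\mathbb E[(f(x')-f(x))F(x')\mid x]$, so $\|H-fG\|\le\sqrt2\,q$. Now
$$f(x)\big(G(x)-G(x')\big)=\big(H(x)-H(x')\big)+(fG-H)(x)-(fG-H)(x')+\big(f(x')-f(x)\big)G(x').$$
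Each of the four terms has norm at most $\sqrt2\,q$. Hence $\|\Gamma f\|\le6q$.

*Step 2: $G$ is rarely undecided.* Let $D=U\cap\{G_{\max}<0.9\}$. On $D$ we have $\mathbb E[\chi\mid x]\ge1-G_{\max}>0.1$, so $[1_D]^2\le10[\chi]^2\le1/4$. By (5), every $v$ supported on $D$ satisfies $\langle v,Mv\rangle\le\frac12\|v\|^2$, and therefore $\|v\|^2\le2\mathcal E(v)$.

Apply this to $v=uf$, where $u=(0.9-G_{\max})_+$. Since $0\le u\le1$ and $|u(x)-u(x')|\le\Gamma$,
$$\|uf\|\le\|\Gamma f\|+\sqrt2\,q\le8q.$$

*Step 3: threshold.* The sets $A_i'=U\cap\{G_i>0.7\}$ are disjoint. Let $\chi'$ be their failure indicator. If $x,x'\in U$, $G_{\max}(x)>0.8$ and $\Gamma<0.1$, then $\chi'=0$. Thus, for $x\in U$,
$$\chi'\le1_{U^c}(x')+10u(x)+10\Gamma.$$
It follows that $\|\chi'f\|\le141q$.

*Step 4: trim.* Define increasing sets
$$B_0=U\cap\{\mathbb E[\chi'\mid x]>\tfrac1{20}\},\qquad B_{j+1}=B_0\cup\big(U\cap\{M1_{B_j}>\tfrac1{20}\}\big).$$
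We have $\|1_{B_0}f\|\le\sqrt{20}\cdot141q\le631q$. As in Step 1, $\|fM1_{B_j}-M(f1_{B_j})\|\le\sqrt2\,q$. Since $f$ vanishes outside $U$, (5) gives
$$\|1_{B_{j+1}}f\|\le631q+20\|fM1_{B_j}\|\le660q+20\,[1_{B_j}]\,\|1_{B_j}f\|.$$

We claim that $\|1_{B_j}f\|\le1320\sqrt{Q(f)}$ for all $j$ and all $f\in L^2(U)$. This holds for $j=0$. If it holds for $j$, then Lemma 3 gives $[1_{B_j}]\le1320\sqrt{5\tau}\le1/40$, and the last display gives it for $j+1$. By monotone convergence it holds for $B=\bigcup_jB_j$.

Set $A_i''=A_i'\setminus B$. On this set, $M1_{A_i'}\ge0.95$ and $M1_B\le0.05$, so it is a core. The new failure indicator satisfies $\chi''\le\chi'+1_B(x)+1_B(x')$. Hence
$$\|\chi''f\|\le(141+1320+1320+\sqrt2)\,q\le3000q,$$
and the labeling is good. ∎

Countable unions of cores are cores, so every set contains a largest core. Call a pair of disjoint cores $(V^0,V^1)$ *saturated* if every core disjoint from one of them is contained in the other.

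Any pair of disjoint cores extends to a saturated pair. First replace $V^0$ by the largest core disjoint from $V^1$. Then replace $V^1$ by the largest core disjoint from the new $V^0$. Enlarging the sets can only decrease $\chi$, so a good pair stays good.

**Lemma 5 (No accumulation).** *If $(V_j^0,V_j^1)$, $j=1,\dots,k$, are good saturated pairs, then the labeling*
$$A_s=\bigcap_{j\le k}V_j^{s_j},\qquad s\in\{0,1\}^k,$$
*is good.*

*Proof.* We use induction on $k$. The failure indicator $\chi$ is the maximum of the indicator for the first $k-1$ pairs and the indicator for the last pair. By Lemma 3,
$$[\chi]^2\le2\cdot10^7\cdot5\tau\le1/40.$$
Lemma 4 therefore gives a good labeling by cores $A_s''\subset\{M1_{A_s}>0.7\}$.

The core $V_j^{1-s_j}$ is disjoint from $A_s$, so $M1_{A_s}\le0.1$ on it. Thus $A_s''$ is disjoint from $V_j^{1-s_j}$, and saturation forces $A_s''\subset V_j^{s_j}$. This holds for every $j$, so $A_s''\subset A_s$. Consequently $\chi\le\chi''$, and the original labeling is good. ∎

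**Lemma 6.** *For every set $S$ there is a good saturated pair with $\mu(V^1\triangle S)\le C(\partial S+\delta)$.*

*Proof.* Take $S'$ from Lemma 2(a). By Lemmas 2 and 3, the labeling $(U\setminus S',\,U\cap S')$ has
$$[\chi]^2\le5\tau+\sqrt{10\tau}+\tau\le1/40.$$
Repair it to $(A^0,A^1)$, and extend this to a saturated pair $(V^0,V^1)$.

By (6), the complement of $A^0\cup A^1$ has measure at most $C\delta$. Since $M1_{S'}>0.7$ on $A^1$, we have $\mu(A^1\setminus S')\le\partial S'/0.7$. Likewise $\mu(A^0\cap S')\le\partial S'/0.7$. These three sets cover $V^1\triangle S'$. Finally, $\partial S'\le\partial S$ and $\mu(S\triangle S')\le\partial S/\tau$. ∎

**Proposition A.** *There is a map $\phi:\Omega\to\{0,1\}^{\mathbb N}$ with the following properties, where $\Pi=\mathbb E[\,\cdot\mid\phi]$.*

1. $\Pr[\phi(x)\ne\phi(x')]\le C\delta$.
2. $\|g-\Pi g\|^2\le C(\mathcal E(g)+\delta)$ *for all* $|g|\le1$.
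3. $\langle h,Mh\rangle\le C\delta$ *whenever* $h=t-\Pi t$ *and* $|t|\le1$.

*Proof.* Apply Lemma 6 to a countable dense family of sets, and put $\phi=(1_{V_j^1})_j$. Lemma 5 and (6) bound the disagreement probability of the first $k$ bits by $C\delta$, uniformly in $k$. This proves part 1.

By density, every set $S$ satisfies
$$\inf_{B\in\sigma(\phi)}\mu(S\triangle B)\le C(\partial S+\delta). \tag{7}$$
Let $g_0\in[-1,1]$ be a conditional median of $g$ given $\phi$, and let $v$ be the positive or the negative part of $g-g_0$. Part 1 gives $\mathcal E(g_0)\le C\delta$, so $\mathcal E(v)\le2\mathcal E(g)+C\delta$.

For $s>0$, the set $S=\{v^2>s\}$ has $\Pi1_S\le1/2$. The infimum in (7) therefore equals $\mu(S)$. Integrating over $0<s<4$ and using (4),
$$\|v\|^2\le C\sqrt{\mathcal E(v)}\,\|v\|+C\delta.$$
Thus $\|v\|^2\le C(\mathcal E(g)+\delta)$. Part 2 follows because $\|g-\Pi g\|\le\|g-g_0\|$.

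For part 3, put $g=Mh$. Both $h$ and $g$ are bounded by $2$, and (3) gives $\mathcal E(g)\le4\delta$. Part 2, applied to $g/2$, gives $\|g-\Pi g\|^2\le C\delta$. Since $h\perp\Pi g$,
$$\|\Pi g\|^2=\langle(M-I)\Pi g,h\rangle\le8\Pr[\phi(x)\ne\phi(x')]\le C\delta.$$
Hence $\langle h,Mh\rangle\le\|g\|^2+4\delta\le C\delta$. ∎

**Lemma 7.** *If $W$ and $W'$ are conditionally independent given $Z$, some map $\kappa$ satisfies $\Pr[W\ne\kappa(Z)]\le\Pr[W\ne W']$.*

*Proof.* Without changing the joint law, write $W'$ as a function of $Z$ and a uniform variable independent of $(W,Z)$. Fix a value of that variable at which the error is at most its average. ∎

We can now prove the two inequalities of Theorem 1, $\delta(P)/5\le\nu^*(P)\le C\delta(P)$.

**Proof of Theorem 1.** Let $x,x'$ be conditionally independent copies of $X^a$ given $X^b$. Their operator is $M=T^*T$, and
$$\mathcal E(f)=\mathbb E\big(f(X^a)-Tf(X^b)\big)^2.$$
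Take $\phi$ from Proposition A. Lemma 7 with $Z=X^b$ supplies $\psi$ with $\lambda\le C\delta$. Part 3 gives $\eta\le C\delta$.

Conversely, take any diagram and write $t=g+h$ with $g=\Pi t$. Since $g$ is a $[-1,1]$-valued function of $\phi$, predicting it by the same function of $\psi$ shows that
$$\mathcal E(g)\le4\lambda. \tag{8}$$
The positive operator $M-M^2$ is dominated by both $I-M$ and $M$. The triangle inequality for its seminorm gives
$$\langle t,(M-M^2)t\rangle\le(2\sqrt\lambda+\sqrt\eta)^2\le5(\lambda+\eta).\qquad∎$$

**Remarks.** In Lemma 5 the repaired labeling is used only as a certificate. No earlier bit is modified, which is why the construction has a limit even when the shared variable is continuous. The supremum over all teachers enters through Lemma 1. We make no claim when focusing is known only for a restricted class of teachers.

## B Remaining Proofs

### B.1 Theorem 2

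Let $t$ be a $\pm1$-valued function of $\phi'$, and put $h=t-\Pi t$. Applying (8) to both pairs of encoders,
$$\|h\|^2=\mathcal E(h)+\|Th\|^2\le(2\sqrt{\lambda'}+2\sqrt\lambda)^2+\eta\le8(\nu+\lambda').$$
If $\tilde X$ is a conditionally independent copy of $X^a$ given $\phi(X^a)$, then $\|h\|^2=2\Pr[t(X^a)\ne t(\tilde X)]$.

Choose $t$ by assigning independent signs to the cells of a finite partition of the range of $\phi'$. Average over the signs, and refine the partitions so that they separate points. This gives
$$\Pr[\phi'(X^a)\ne\phi'(\tilde X)]\le8(\nu+\lambda').$$
Lemma 7 with $Z=\phi(X^a)$ finishes the proof. ∎

### B.2 Corollaries 1–3

**Corollary 1.** Take the diagram of Theorem 1. If $\lambda=1$, any product law satisfies the bound. Otherwise let $P'$ be $P$ conditioned on $\phi=\psi$, and call the common value $z^0$.

Let $P_0$ draw $z^0$ from its law under $P'$, and then draw the two modalities independently from their conditional laws under $P'$. Realizing these two draws with independent uniform variables shows that $P_0$ is an exact Venn law.

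Put $s'=\mathbb E_{P'}[s\mid\psi]$, with a version bounded by one. Then
$$\mathbb E_{P'}[ts]-\mathbb E_{P_0}[ts]=\mathbb E_{P'}[t(s-s')]=\mathbb E_{P'}[(t-\Pi t)(s-s')].$$
Under $P$, the last integrand has mean at most $2\sqrt\eta$ in absolute value. The total variation distance between $P$ and $P'$ is $\lambda$. The difference in the corollary is therefore at most $2\sqrt\eta+10\lambda\le C\sqrt\delta$. ∎

**Corollary 2.** First let $|t|\le1$ be scalar, with $g=\Pi t$ and $h=t-g$. By orthogonality and (8),
$$\mathbb E(Tt-g)^2=\mathcal E(g)+\|Th\|^2\le4\nu.$$
Next,
$$\mathcal E(t)-\|h\|^2=\mathcal E(g)+2\langle h,(I-M)g\rangle-\|Th\|^2.$$
Here $|h|\le2$ and $\|(I-M)g\|_1\le2\Pr[\phi(x)\ne\phi(x')]\le4\lambda$. The right side therefore has absolute value at most $20\nu$.

For a simplex-valued teacher, apply both bounds to $\sum_k\sigma_kt_k$ and average over independent signs $\sigma_k$. It remains to note that $\|t-\Pi t\|^2=(1-\gamma(t))\operatorname{Var}(t)$ and $\operatorname{Var}(t)=\operatorname{Var}(Tt)+\mathbb E|t-Tt|^2$. ∎

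**Corollary 3.** Apply Proposition A to $M^L$. Sum the inequality $I-M\preceq I-M^L$ over the indicators of the cells of the first $k$ bits, and let $k\to\infty$. This shows that part 1 also holds for $M$, so Lemma 7 supplies $\psi$.

With $g=\Pi t$ and $h=t-g$, we have $M^Lt-g=M^Lh-(I-M^L)g$. The squared norms of the two terms are at most $\langle h,M^Lh\rangle$ and $\langle g,(I-M^L)g\rangle$. Parts 3 and 1 bound these by $C\delta_L$. ∎

### B.3 Theorem 3

Work on the joint space of all modalities. For $|g|\le1$, write $g=E_ig+(I-E_i)g$. Definition (1) gives
$$\|(I-E_i)E_jg\|\le\sqrt\delta+\|(I-E_i)g\|.$$
By induction, any product $R$ of $\ell$ of these operators that includes $E_i$ satisfies
$$\|(I-E_i)Rf\|\le\ell\sqrt\delta\qquad\text{for }|f|\le1. \tag{9}$$

Relabel so that $\mathcal S=\{1,\dots,s\}$. Put $R_0=E_s\cdots E_1$ and $M=R_0^*R_0$. Pythagoras and (9) give
$$\langle f,(M-M^2)f\rangle=\|R_0f\|^2-\|R_0^*R_0f\|^2=\sum_{j=1}^s\|(I-E_j)E_{j+1}\cdots E_sR_0f\|^2\le4s^3\delta.$$
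Proposition A yields $z^{\mathcal S}=\phi$, with disagreement probability $\lambda_0\le Cs^3\delta$ in part 1.

*Encoders.* Realize $M=E_1\cdots E_s\cdots E_1$ by a chain $\omega_0,\dots,\omega_{2s-1}$ started from the joint law. Each step keeps the indicated modality and resamples the others, so every $\omega_j$ has the joint law.

For $j\le s$, the two endpoints are conditionally independent given $X^j(\omega_{j-1})=X^j(\omega_j)$. Lemma 7 gives a map $\phi_j$ that recovers $\phi(\omega_0)$ from this value with error at most $\lambda_0$. Evaluating at $\omega_0$ and at $\omega_j$,
$$\Pr[\phi\ne\phi_1(X^1)]\le\lambda_0,\qquad\Pr[\phi_j(X^j)\ne\phi_{j+1}(X^{j+1})]\le2\lambda_0.$$
So all the encoders equal $\phi$ except with probability $2s\lambda_0\le Cs^4\delta$.

*Routes.* Let $R$ be a route of length $L\ge s$ as in the theorem, and put $g=Rf$. By Pythagoras and (9),
$$\mathcal E(g)=\|g\|^2-\|R_0g\|^2\le4L^3\delta.$$
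Part 2 of Proposition A gives $\|g-\Pi g\|^2\le CL^3\delta$.

The function $v=\Pi(g-f)$ is bounded by $2$. For each $i\in\mathcal S$, it agrees with a function of $X^i$, also bounded by $2$, except with probability $2s\lambda_0$. Hence $\|(I-E_i)v\|_1\le16s\lambda_0$. Telescoping along the route,
$$\|v\|^2=\langle R^*v-v,f\rangle\le16Ls\lambda_0\le CL^5\delta.$$
Since $g-\Pi f=(g-\Pi g)+v$, the claim follows. ∎

### B.4 Theorem 4

**The algorithm.** Run the construction of Appendix A on the empirical law $\hat P$, with $\delta=\delta(\hat P)+1/n$. Each ingredient takes polynomial time:

- The weight in Lemma 1 comes from a semidefinite program solved to additive accuracy $1/n$.
- For Lemma 2, minimize $\partial S'+\tau\mu(S\triangle S')$ by a minimum cut, subject to $S'\supset S$ in part (b). A minimizer has both properties taken from Ekeland's principle.
- The iteration in Lemma 4 stabilizes within $N$ steps.
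- The largest core in a set is found by repeatedly deleting points that violate the core condition.

In place of the dense family in Proposition A, start with a constant $\phi$ and repeat the following steps.

1. Find $t\in\{\pm1\}^{\mathcal X^a}$ that maximizes $\|T(t-\Pi t)\|^2$ within an absolute factor.
2. Form $g=M(t-\Pi t)$ and a conditional median $g_0$. Apply Lemma 6 to the at most $2N$ level sets of $(g-g_0)_\pm$.
3. If all the resulting sets $V^1$ are $\phi$-measurable, stop. Otherwise append their indicators to $\phi$.

For step 1, Alon & Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors maximizing $u^\top Av$ within an absolute factor. When $A\succeq0$, one of $u^\top Au$ and $v^\top Av$ is at least $u^\top Av$.

Every round that does not stop strictly refines the partition, so there are at most $N$ rounds. Part 1 of Proposition A holds throughout, by Lemma 5. At termination, (7) holds for all the level sets used to prove part 3 for the current $t$. Hence $\|T(t-\Pi t)\|^2\le C\delta$, and the choice of $t$ gives $\eta\le C\delta$.

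Let $\psi(x^b)$ be the empirically most likely value of $\phi$ given $x^b$, and encode unseen symbols arbitrarily. By Theorem 1,
$$\nu_{\hat P}(\hat\phi,\hat\psi)\le C\big(\nu^*(\hat P)+1/n\big). \tag{10}$$

**Generalization.** Put $\epsilon=N/n$. Hats now denote empirical objects, and empirical conditional means are set to zero on unseen values. Let $\mu$ be the law of $X^a$. With probability at least $0.99$, the following three statements hold.

(E1) Every event $E=\{1_A(X^a)\ne1_B(X^b)\}$ satisfies $P(E)\le2\hat P(E)+C\epsilon$, and the same holds with $P$ and $\hat P$ exchanged. This follows from the multiplicative Chernoff bound and a union bound over $2^N$ events.

(E2) Every $|t|\le1$ satisfies $\mathbb E_{\hat P}(\hat Tt-Tt)^2\le C\epsilon$. To see this, condition on the sampled values of $X^b$, and let $n_b$ be their counts. The variables $Z_b=\sqrt{n_b}\,(\hat Tt-Tt)(b)$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{Z_b^2/4}\le\sqrt2$. Apply Markov's inequality to $\exp(\sum_bZ_b^2/4)$, take a union bound over sign vectors $t$, and extend by convexity.

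(E3) The quantity $H^2=\sum_x(\sqrt{\mu(x)}-\sqrt{\hat\mu(x)})^2$ is at most $C\epsilon$. This follows from Markov's inequality, since $\mathbb EH^2\le\mathbb E\sum_x(\mu-\hat\mu)^2/\mu\le N/n$.

Fix any diagram. Assign independent signs $\sigma$ to its codes. Then $\lambda=2\,\mathbb E_\sigma\Pr[\sigma(\phi)\ne\sigma(\psi)]$, so (E1) compares $\lambda$ with $\hat\lambda$ in both directions.

For $\eta$, let $v=\Pi t-\hat\Pi t$ and $\Delta=\sqrt\mu-\sqrt{\hat\mu}$. Since $\mu-\hat\mu=2\sqrt\mu\,\Delta-\Delta^2$,
$$\|v\|_\mu^2=\sum_x(\mu-\hat\mu)\,v\,(t-\hat\Pi t)\le4\|v\|_\mu H+4H^2.$$
Thus $\|v\|_\mu\le5H$. Now
$$T(t-\Pi t)-\hat T(t-\hat\Pi t)=-Tv+(T-\hat T)(t-\hat\Pi t).$$
The first term on the right has squared norm at most $C\epsilon$ under $P$. By (E2), the second has squared norm at most $C\epsilon$ under $\hat P$.

All these functions of $X^b$ are bounded by $4$. Applying (E1) to their level sets shows that their squared norms under $P$ and $\hat P$ agree up to a factor $2$ and an additive $C\epsilon$. Therefore, simultaneously for all diagrams,
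$$\nu_P\le C(\nu_{\hat P}+\epsilon),\qquad\nu_{\hat P}\le C(\nu_P+\epsilon).$$
Together with (10), this proves part (a).

**The lower bound.** Let $p=\min(1/k,1/(2n))$. Give $k-1$ light symbols mass $p$ each, and give the last symbol the remaining mass, which is at least $p$. Let $X^b=\pi(X^a)$, where $\pi$ is a uniformly random permutation of the light symbols. Each such law is an exact Venn law, and $T$ is an isometry.

Let $W$ be the set of unseen light symbols. Then $\mathbb E|W|=(k-1)(1-p)^n\ge(k-1)/2$. Given the sample, $\pi$ is a uniform bijection from $W$ to the unseen light symbols of the other modality. Split $W$ into the set $W_1$ of symbols that are alone in their $\hat\phi$-cell and the remaining set $W_2$.

Symbols in $W_1$ have distinct codes. In conditional expectation, at most one of them satisfies $\hat\psi(\pi(x))=\hat\phi(x)$. They therefore contribute at least $p(|W_1|-1)$ to the expected value of $\lambda$.

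For $W_2$, averaging over teachers with independent random signs gives
$$\eta\ge\sum_x\mu(x)\Big(1-\frac{\mu(x)}{\mu(\text{cell of }x)}\Big)\ge\frac p2|W_2|.$$
Hence
$$\mathbb E\nu\ge p\Big(\frac{k-1}4-1\Big)\ge\frac{pk}9\ge\frac1{18}\min\Big(1,\frac kn\Big).$$
Some fixed permutation attains at least this average, which proves part (b). ∎
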